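\documentclass[reprint,amsmath,amssymb,aps,nofootinbib]{revtex4-1}
\usepackage{amsthm}
\usepackage{braket}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\Gr}{\operatorname{Gr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cost}[1]{\left\|#1\right\|_{\mathcal{O}}}
\allowdisplaybreaks[1]

\begin{document}

\title{The Exact Query--Error Trade-off of Quantum Linear Regression and Convex Optimization on a Finite Data Set}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Quantum amplitude estimation yields the coefficients of a linear regression with error $O(1/T)$ after $T$ queries, while reading all $N$ data points yields them exactly.
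For mid-sized data, the comparison depends on constant factors and on the regime where $T$ is comparable to $N$.
In this paper, we determine the asymptotic minimax error of all quantum algorithms, including its leading constant, from $1\ll T\ll N$ up to the point where the problem is solved exactly.
The result holds for data points from any fixed finite set and for any oracle through which they can be read.
If $T/N\to\alpha>0$, then $N^2$ times the mean squared error tends to a Dirichlet eigenvalue defined by a problem on a single data point, for all but countably many $\alpha$.
If $T/N\to0$, the same holds with $T^2$ in place of $N^2$.
The limit always jumps to zero at an explicit critical value of $\alpha$.
For counting $m$ ones among $N$ bits, the optimal root mean squared error is $\pi/[2\arcsin(T/\sqrt{m(N-m)})]$ below $T=\sqrt{m(N-m)}$ and vanishes above it.
The results extend to smooth convex optimization of finite sums.
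\end{abstract}

\maketitle

\section{\label{sec:intro}Introduction}

Linear regression was among the first tasks in data analysis for which quantum algorithms were proposed~\cite{Wiebe,Wang}.
Kaneko, Miyamoto, Takeda and Yoshino~\cite{Kaneko} drew attention to {\it mid-sized} instances, such as those in least squares Monte Carlo~\cite{Longstaff}, where the number of data points $N$ is $10^3$ to $10^5$ and the tolerance $\epsilon$ is about $10^{-3}$.
Using quantum amplitude estimation (QAE)~\cite{Brassard}, they obtained the coefficients as classical data with $O(1/\epsilon)$ queries, and they extended the idea to Newton's method.
They concluded that such a method is preferable when $1/\epsilon\ll N$, and that summing over all the data is preferable when $N\ll1/\epsilon$.

Much has been learned since about the order of magnitude of the complexity.
With $T$ queries, a mean can be estimated with error $O(\sigma/T)$, where $\sigma$ is the standard deviation~\cite{KO}.
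In $d$ dimensions, with covariance $\Sigma$, the error is $\sqrt{d\Tr\Sigma}/T$ up to logarithms~\cite{CHJ,Tang}.
There are also faster algorithms for many forms of regression~\cite{ChenWolf,LiuJi}.
For counting, the order $\min\{1/\epsilon,N\}$ has long been known to be optimal~\cite{NayakWu}.

However, these results cannot settle the mid-sized case, in which $1/\epsilon$ and $N$ differ by no more than the hidden factors.
What one wants to know is {\it the smallest error that any quantum algorithm can reach with $T$ queries to $N$ data points}.
For classical sampling there is a textbook formula, $\sigma\sqrt{(1-T/N)/T}$, with a sharp constant and a finite population correction.
To our knowledge, no quantum counterpart has been available, even for the mean of $N$ bits.

In this paper, we find this counterpart for linear regression and smooth convex optimization.
We let $T\to\infty$ and $T/N\to\alpha$, keeping fixed the dimension and the finite set of values that a data point can take.
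From the oracle and the distribution of a {\it single} data point, we define a nonincreasing function $\Lambda$ and a convex body $K_0\subset\R^d$.
We prove that the local minimax root mean squared error $\epsilon$ satisfies
\begin{equation}
\begin{aligned}
N^2\epsilon^2&\to\Lambda(\alpha) &&\text{if }\alpha>0,\\
T^2\epsilon^2&\to\lambda(K_0) &&\text{if }\alpha=0,
\end{aligned}
\label{eq:main}
\end{equation}
where the first line holds at every continuity point of $\Lambda$, and $\lambda$ denotes the lowest eigenvalue of the Dirichlet Laplacian.
The lower bound applies to all adaptive quantum algorithms.
The oracle is essentially arbitrary and may be the entrywise oracle of \cite{Kaneko}.

This has three concrete consequences.
First, the passage from estimation to exact solution is always discontinuous: $\Lambda$ stays above a positive constant up to a critical value $\alpha_*$ and is zero beyond it.
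If distinct data points have distinct influence on the solution, reaching error $o(1/N)$ costs, to leading order, exactly as much as recovering the whole data set.
Second, for counting $m$ ones among $N$ bits, the optimal error in $m$ is asymptotically
\begin{equation}
\frac{\pi}{2\arcsin\left(T/\sqrt{m(N-m)}\right)}. \label{eq:introcount}
\end{equation}
It decreases to $1$ as $T$ approaches $\sqrt{m(N-m)}$ and then drops to $0$.
Third, if a query may act arbitrarily on one data point, $K_0$ is the ellipsoid $\{u:u^T\Sigma u<1\}$, where $\Sigma$ is the sandwich covariance of classical statistics.

The rest of the paper proceeds as follows.
Sec.~\ref{sec:prelim} fixes the notation and the problem.
Sec.~\ref{sec:LR} gives the optimal method for linear regression and the matching lower bound.
Sec.~\ref{sec:ext} treats convex optimization, the threshold and the closed forms, and discusses earlier work.
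Sec.~\ref{sec:summary} is a summary.
The lemmas are proved in the Appendix.

\section{\label{sec:prelim}Preliminary}

\subsection{Notations and Definitions}

We write $\|\cdot\|$ for the Euclidean norm of a vector, the $L^2$ norm of a function and the spectral norm of a matrix.
Let $\C$ be a finite set with $q$ elements.
The {\it Gram matrix} of a family of vectors $v=(v_c)_{c\in\C}$ is
\begin{equation}
\Gr(v)_{cc'}:=\braket{v_c|v_{c'}}.
\end{equation}
Two families in the same finite-dimensional space are related by a unitary if and only if their Gram matrices agree.
A {\it correlation matrix} is the Gram matrix of unit vectors, that is, a complex positive-semidefinite matrix with unit diagonal.
Examples are the identity $I$ and the all-ones matrix $J$.

For an open set $K\subseteq\R^d$, we define
\begin{equation}
\lambda(K):=\inf\left\{\|\nabla\psi\|^2:\psi\in C_c^\infty(K),\ \|\psi\|=1\right\},
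\end{equation}
with $\lambda(\emptyset)=\infty$.
It decreases when $K$ grows, satisfies $\lambda(tK)=\lambda(K)/t^2$ and $\lambda(\R^d)=0$, and is the infimum of its values on the connected components of $K$.
An interval of length $l$ has $\lambda=\pi^2/l^2$.
The inequality $\|\nabla F\|^2\ge\lambda(K)\|F\|^2$ extends to vector-valued Lipschitz functions with compact support in $K$.
We also use the theorem of Brascamp and Lieb~\cite{BL} that, for nonempty bounded open convex sets $K$ and $K'$,
\begin{equation}
\lambda\left(\tfrac12K+\tfrac12K'\right)\le\tfrac12\lambda(K)+\tfrac12\lambda(K'). \label{eq:BL}
\end{equation}
The Fourier transform is $\hat\psi(\xi):=(2\pi)^{-d/2}\int\psi(u)e^{-iu\cdot\xi}du$.

\subsection{Linear regression}

A data point is a pair $c=(x,y)\in\R^d\times\R$.
It is stored with finitely many digits, so it belongs to a finite set $\C$.
A data set is $\D=(c_1,\dots,c_N)\in\C^N$, and $p_\D$ is its empirical distribution.
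For a distribution $p$ on $\C$, let
\begin{equation}
W(p):=\sum_{c}p_c\,xx^T,\qquad a(p):=W(p)^{-1}\sum_c p_c\,xy .
\end{equation}
The least squares coefficient vector of $\D$ is $a(p_\D)$.

Wherever $W$ is invertible, $a$ is smooth, and differentiation gives
\begin{equation}
a(p')=a(p)+\sum_c p'_c\,\varphi_c(p)+O(\|p'-p\|^2), \label{eq:expand}
\end{equation}
locally uniformly in $p$.
Here,
\begin{equation}
\varphi_c(p):=W(p)^{-1}x\left(y-x^Ta(p)\right)
\end{equation}
are the {\it influence vectors}.
They satisfy $\sum_cp_c\varphi_c(p)=0$ and are locally Lipschitz in $p$.
From now on, we fix $p$ and write
\begin{equation}
\varphi_c:=\varphi_c(p),\qquad \Sigma:=\sum_cp_c\varphi_c\varphi_c^T .
\end{equation}

\section{\label{sec:LR}Linear regression with the optimal number of queries}

\subsection{Assumptions}

We describe the oracle by a set $\cO$ of families $O=(O_c)_{c\in\C}$, each consisting of unitaries on a common finite-dimensional space.
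A {\it query} is an application of
\begin{equation}
\sum_{k=1}^N\ket{k}\!\bra{k}\otimes O_{c_k} \label{eq:query}
\end{equation}
for some $O\in\cO$.
An algorithm alternates queries with data-independent unitaries and finally measures an output $\hat a\in\R^d$.
Intermediate measurements are deferred as usual.

\begin{assumption}\label{ass:oracle}
$\cO$ contains the identity families and is closed under inverses, finite direct sums and changes of basis independent of $c$.
Moreover, for some $r$, a circuit with $r$ queries to a single data point $c$ maps $\ket0$ to $\ket c$, where the vectors $\ket c$ are orthonormal.
\end{assumption}

The first sentence allows controlled and inverse queries and arbitrary workspace.
The second says that a data point can be read.
There are three main examples.
\begin{itemize}
\item The {\it entrywise oracles} $P_x$ and $P_y$ of \cite{Kaneko} add one chosen entry of $c_k$ to a register. They generate a set $\cO$ with $r=d+1$.
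\item The {\it row oracle} adds all of $c_k$ to a register. Here $r=1$.
\item The {\it unrestricted oracle} consists of all families. A query loads $c_k$, applies any unitary controlled by its value and unloads it, so it can be made with two calls to the row oracle.
\end{itemize}

\begin{assumption}\label{ass:support}
$p_{\min}:=\min_{c\in\C}p_c>0$.
\end{assumption}

\begin{assumption}\label{ass:rank}
$W(p)$ and $\Sigma$ are positive-definite.
\end{assumption}

Let $U_\delta$ be the set of distributions within Euclidean distance $\delta$ of $p$.
We always take $\delta>0$ so small that (\ref{eq:expand}) holds uniformly on $U_\delta$.
The quantity to be determined is the local minimax error
\begin{equation}
\epsilon_\delta(T,N):=\inf\ \max_{\D:\,p_\D\in U_\delta}\left(\mathbb{E}\|\hat a-a(p_\D)\|^2\right)^{1/2},
\end{equation}
where the infimum is over all algorithms with at most $T$ queries.
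Projecting $\hat a$ onto a fixed ball containing $a(U_\delta)$ does not increase the error, so we assume that every output is projected in this way.

We consider sequences with $T\to\infty$ and
\begin{equation}
b:=T/N\to\alpha\in[0,\infty).
\end{equation}
Implicit constants may depend on $\C$, $p$, $\cO$, $\alpha$ and the map $a$, but not on $T$, $N$, $\D$ or the algorithm.

\subsection{The trade-off function}

We first measure the cost of acting on one data point.
For a Hermitian $q\times q$ matrix $\Delta$ with zero diagonal, let
\begin{equation}
\cost{\Delta}:=\inf\Big\{\sum_cp_c\|v_c\|^2:\ \Delta=\Gr(Ov)-\Gr(v)\Big\}, \label{eq:cost}
\end{equation}
where $O$ ranges over $\cO$, the vectors $v_c$ are arbitrary, and $(Ov)_c:=O_cv_c$.
This is the adversary bound of Belovs and Yolcu~\cite{BY}, with the objective averaged over $p$.
For the three oracles above, it is a semidefinite program.

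\begin{lemma}\label{lem:norm}
$\cost{\cdot}$ is a norm on the real space of Hermitian matrices with zero diagonal, and $\cost{\Delta}\ge\sqrt{p_cp_{c'}}\,|\Delta_{cc'}|$ for all $c\ne c'$.
\end{lemma}

The proof is in Appendix~\ref{app:norm}.
For a $q\times q$ matrix $\Gamma$ and $u\in\R^d$, let
\begin{equation}
(\Gamma^u)_{cc'}:=e^{iu\cdot(\varphi_{c'}-\varphi_c)}\,\Gamma_{cc'}.
\end{equation}
If $\Gamma$ is the Gram matrix of $(\gamma_c)$, then $\Gamma^u$ is that of $(e^{iu\cdot\varphi_c}\gamma_c)$.
We define
\begin{align}
K(\Gamma,\alpha)&:=\left\{u\in\R^d:\cost{\Gamma^u-J}<\alpha\right\},\\
\Lambda(\alpha)&:=\inf_\Gamma\ \lambda\left(K(\Gamma,\alpha)\right), \label{eq:Lambda}
\end{align}
where $\Gamma$ ranges over correlation matrices.
In words, $K(\Gamma,\alpha)$ consists of those $u$ for which the phase $e^{iu\cdot\varphi_c}$ can be produced at average cost below $\alpha$, if the state $\gamma_c$ is left behind.
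That state may reveal something about $c$, but it must be the same for all $u$.

The function $\Lambda$ is finite and nonincreasing on $(0,\infty)$.
Hence its right limit $\Lambda(\alpha+)$ equals $\Lambda(\alpha)$ for all but countably many $\alpha$.
For $\alpha=0$, we use the linearization of $J^u-J$:
\begin{align}
A(u)_{cc'}&:=iu\cdot(\varphi_{c'}-\varphi_c),\\
K_0&:=\left\{u\in\R^d:\cost{A(u)}<1\right\}.
\end{align}
Since $\Sigma$ is positive-definite, $u\mapsto\cost{A(u)}$ is a norm, and $K_0$ is its open unit ball.

\subsection{Details of the method}

The following lemma says that the average cost (\ref{eq:cost}) can be realized on all $N$ data points together, with no loss of a constant factor.

\begin{lemma}\label{lem:amort}
For every $\zeta\in(0,1)$, there are $\kappa,B_0>0$ with the following property.
Let $B\ge B_0$, and let $\gamma_c\in\mathbb{C}^q$ be unit vectors with $N\cost{\Gr(\gamma)-J}<B$.
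Then, there is a circuit with at most $(1+\zeta)B$ queries whose output is within distance $e^{-\kappa B}$ of
\begin{equation}
\gamma_{c_1}\otimes\cdots\otimes\gamma_{c_N}\otimes\ket0
\end{equation}
for every $\D$ with $\|p_\D-p\|\le\zeta p_{\min}/8$.
The distance is that between vectors, so the global phase is included.
\end{lemma}

The proof is in Appendix~\ref{app:amort}.
We now state the upper bound and give the algorithm in its proof.

\begin{theorem}\label{thm:upper}
Under Assumptions \ref{ass:oracle} to \ref{ass:rank}, let $T\to\infty$ and $T/N\to\alpha$. Then,
\begin{align}
\lim_{\delta\to0}\limsup N^2\epsilon_\delta(T,N)^2&\le\Lambda(\alpha)&&\text{if }\alpha>0,\\
\lim_{\delta\to0}\limsup T^2\epsilon_\delta(T,N)^2&\le\lambda(K_0)&&\text{if }\alpha=0.
\end{align}
\end{theorem}

\begin{proof}
If $\alpha>0$, fix a correlation matrix $\Gamma$ and a normalized $\psi\in C_c^\infty(K(\Gamma,\alpha))$.
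If $\alpha=0$, fix a normalized $\psi_0\in C_c^\infty(K_0)$, and put $\Gamma:=J$ and $\psi(u):=b^{-d/2}\psi_0(u/b)$.
The supports are compact and $J^u-J=A(u)+O(\|u\|^2)$.
In both cases, therefore, there are constants $\zeta,C>0$ such that, for large $T$ and all $u$ in the support of $\psi$,
\begin{equation}
\cost{\Gamma^u-J}\le(1-3\zeta)b,\qquad\|u\|\le Cb. \label{eq:slack}
\end{equation}
Write $\Gamma=\Gr(\gamma)$.
The algorithm has four steps.
\begin{enumerate}
\item Estimate the $q$ components of $p_\D$ by QAE, and project the result onto the convex set $U_\delta$. Call it $\tilde p$, and put $\tilde\varphi_c:=\varphi_c(\tilde p)$.
\item Prepare $\int\psi(u)\ket u du$.
\item Controlled on $u$, apply Lemma~\ref{lem:amort} with $B=(1-2\zeta)T$ to the vectors $e^{iu\cdot\tilde\varphi_c}\gamma_c$.
\item Fourier transform the register $u$ and measure it. With the outcome $\hat S$, output $a(\tilde p)+\hat S/N$.
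\end{enumerate}

With $n$ iterations, QAE estimates a probability to within $O(1/n)$ with probability at least $8/\pi^2$~\cite{Brassard}.
Taking medians, step 1 achieves $\|\tilde p-p_\D\|\le T^{-3/4}$ with probability $1-O(T^{-3})$, using $O(T^{3/4}\log T)$ queries.
In this event, (\ref{eq:expand}) gives
\begin{equation}
a(p_\D)=a(\tilde p)+\frac SN+O(T^{-3/2}),\quad S:=\sum_{k=1}^N\tilde\varphi_{c_k}. \label{eq:onestep}
\end{equation}

Since $\tilde\varphi_c=\varphi_c+O(\delta)$, the Gram matrix in step 3 is $\Gamma^u+O(Cb\delta)$.
By (\ref{eq:slack}), Lemma~\ref{lem:amort} applies if $\delta$ is small enough.
The circuits for different $u$ can be run under the control of $u$, because $\cO$ is closed under direct sums.
Step 3 uses at most $(1-\zeta)T$ queries, so the total is at most $T$ for large $T$.

Up to an error $e^{-\kappa B}$, the state after step 3 is
\begin{equation}
\left(\int\psi(u)e^{iu\cdot S}\ket u du\right)\otimes\gamma_{c_1}\otimes\cdots\otimes\gamma_{c_N}\otimes\ket0 .
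\end{equation}
For this state, $\hat S-S$ has density $|\hat\psi|^2$, whose second moment is $\|\nabla\psi\|^2$.
Strictly speaking, $u$ runs over a finite grid.
For fixed $T$ and $N$, there are finitely many possible $S$, and by Poisson summation the law of $\hat S$ converges weakly to the stated one as the grid becomes fine and wide.
This costs no queries and, since the outputs are bounded, changes the error arbitrarily little.

Boundedness also shows that the failure of step 1 and the error of step 3 add $o(T^{-2})$ to the mean squared error.
Thus,
\begin{equation}
\epsilon_\delta(T,N)\le\|\nabla\psi\|/N+o(1/T).
\end{equation}
For $\alpha=0$, we have $\|\nabla\psi\|/N=\|\nabla\psi_0\|/T$.
Taking the infimum over $(\Gamma,\psi)$ or over $\psi_0$ completes the proof.
\end{proof}

The user need not know $p$ in advance.
A compact set of distributions satisfying the assumptions is covered by finitely many of the sets $U_{\delta/2}$ arising in the proof, and the estimate of step 1, before projection, selects one for which $p_\D\in U_\delta$.

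\subsection{Optimality of the method}

For the lower bound, we hold the data set in a quantum register $(\mathbb{C}^\C)^{\otimes N}$, in a state $\sum_\D\Phi_\D\ket\D$.
If the algorithm ends in $\ket{\Psi_\D}$ on input $\D$, the final joint state is
\begin{equation}
\ket\Psi:=\sum_\D\Phi_\D\ket\D\ket{\Psi_\D}.
\end{equation}
Let $\bz=(z_1,\dots,z_N)$ be a list of unit vectors in $\mathbb{C}^\C$, let $\ket\bz$ be their tensor product, and let $d\bz$ be the product of the uniform probability measures.
Since $q^N\int\ket\bz\!\bra\bz d\bz=I$, the function
\begin{equation}
\varrho(\bz):=q^N\left\|\braket{\bz|\Psi}\right\|^2
\end{equation}
is a probability density.
Here, $\braket{\bz|\Psi}$ is a vector in the space of the algorithm.
We write $\bz^u$ for the list obtained by multiplying the $c$-th component of every $z_k$ by $e^{iu\cdot\varphi_c}$.
The map $\bz\mapsto\bz^u$ preserves $d\bz$.

The next lemma is a converse to Lemma~\ref{lem:amort}.
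Whatever the algorithm does, a measurement of the data register returns a correlation matrix of cost at most about $T/N$.

\begin{lemma}\label{lem:speed}
Fix $\eta>0$, and let $T\to\infty$ with $b$ bounded and $N\le T^{3/2}$.
There are a unit vector $\Phi$ and a continuous map $\bz\mapsto\Gamma(\bz)$ into the Hermitian matrices with unit diagonal such that:
\begin{enumerate}
\item[(i)] the data sets with $\|p_\D-p\|>T^{-4/5}$ have total probability $o(T^{-2})$ under $|\Phi_\D|^2$;
\item[(ii)] $\Gamma(\bz^u)=\Gamma(\bz)^u$ for all $\bz$ and $u$;
\item[(iii)] for some $\beta=o(1)$ and every $T$-query algorithm,
\begin{equation}
\Gamma(\bz)\succeq0,\qquad\cost{\Gamma(\bz)-J}\le(1+\eta)b \label{eq:good}
\end{equation}
hold with probability at least $1-\beta$ under $\varrho$.
\end{enumerate}
\end{lemma}

We also need the behavior of $\Lambda$ near zero.

\begin{lemma}\label{lem:small}
$\alpha^2\Lambda(\alpha)\to\lambda(K_0)$ as $\alpha\to0$.
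\end{lemma}

These lemmas are proved in Appendices~\ref{app:speed} and \ref{app:small}.

\begin{theorem}\label{thm:lower}
Under Assumptions \ref{ass:oracle} to \ref{ass:rank}, let $T\to\infty$ and $T/N\to\alpha$. Then, for every fixed $\delta$,
\begin{align}
\liminf N^2\epsilon_\delta(T,N)^2&\ge\Lambda(\alpha+)&&\text{if }\alpha>0,\\
\liminf T^2\epsilon_\delta(T,N)^2&\ge\lambda(K_0)&&\text{if }\alpha=0.
\end{align}
\end{theorem}

\begin{proof}
We first reduce to $N\le T^{3/2}$.
If $N$ is larger, put $n:=\lceil N/T^{3/2}\rceil$ and $N':=\lfloor N/n\rfloor$, so that $T^{3/2}/2-1\le N'\le T^{3/2}$.
Given $N'$ data points, repeat each $n$ times, and fill the fewer than $n$ remaining places with the first point.
This changes the empirical distribution by $O(T^{-3/2})$, and a query to the new data set is one query to the old one.
Hence $\epsilon_\delta(T,N)\ge\epsilon_{\delta/2}(T,N')-O(T^{-3/2})$, while $T/N'\to0$.

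Now let $N\le T^{3/2}$.
Fix $\eta>0$, take $\Phi$ from Lemma~\ref{lem:speed}, and consider an algorithm with worst-case error $\epsilon$ over $U_\delta$.
Regard
\begin{equation}
\cE:=N\left(\hat a-a(p)\right)-\sum_{k=1}^N\varphi_{c_k}
\end{equation}
as a vector of $d$ commuting observables on the output and data registers.
By (\ref{eq:expand}), property (i) and the boundedness of the outputs,
\begin{equation}
b\,\big\langle\|\cE\|^2\big\rangle_\Psi^{1/2}\le T\epsilon+o(1). \label{eq:Erisk}
\end{equation}

Take a real normalized $w\in C_c^\infty(\R^d)$, and define the vector-valued function
\begin{equation}
F(\bz,u):=w(u)\,q^{N/2}\bra\bz e^{iu\cdot\cE}\ket\Psi .
\end{equation}
Below, $\nabla$ acts on $u$, and norms of functions are taken with respect to $d\bz\,du$.
The resolution of the identity gives $\|F\|=1$ and
\begin{align}
\|\nabla F\|^2&=\sum_{j=1}^d\int\left\|(\partial_jw+iw\cE_j)\ket\Psi\right\|^2du\nonumber\\
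&=\|\nabla w\|^2+\big\langle\|\cE\|^2\big\rangle_\Psi . \label{eq:energy}
\end{align}
The operator $e^{iu\cdot\cE}$ is the product of a unitary on the output register and the phase $e^{-iu\cdot\sum_k\varphi_{c_k}}$ on the data register.
Therefore,
\begin{equation}
\|F(\bz,u)\|^2=w(u)^2\varrho(\bz^u).
\end{equation}
Call $(\bz,u)$ {\it good} if $\bz^u$ satisfies (\ref{eq:good}).
By (iii) and the invariance of $d\bz$, the other pairs carry at most $\beta$ of $\|F\|^2$.
By (ii), a pair is good exactly when $\Gamma(\bz)\succeq0$ and $\cost{\Gamma(\bz)^u-J}\le(1+\eta)b$.

We define a cutoff $\chi(\bz,u)\in[0,1]$.
If $\Gamma(\bz)\not\succeq0$, it is zero for all $u$.
Otherwise, it is the function of $\cost{\Gamma(\bz)^u-J}$ that equals $1$ up to $(1+\eta)b$, equals $0$ from $(1+2\eta)b$ on, and is linear in between.
The entries of a correlation matrix have modulus at most $1$, so $\chi$ is Lipschitz in $u$ with constant $O(1/(\eta b))$.
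On the good pairs, $\chi=1$, and $\nabla\chi=0$ almost everywhere.
It follows that
\begin{equation}
\|\chi F\|^2\ge1-\beta,\quad
\|\nabla(\chi F)\|\le\|\nabla F\|+O\Big(\frac{\sqrt\beta}{\eta b}\Big). \label{eq:cut}
\end{equation}
For each $\bz$, either $\chi F$ vanishes, or $\Gamma(\bz)$ is a correlation matrix and $\chi F$ has compact support in $K(\Gamma(\bz),(1+3\eta)b)$.
Applying (\ref{eq:Lambda}) for each $\bz$ and integrating, we obtain
\begin{equation}
\|\nabla(\chi F)\|^2\ge\Lambda\left((1+3\eta)b\right)\|\chi F\|^2. \label{eq:rayleigh}
\end{equation}

We combine (\ref{eq:Erisk}), (\ref{eq:energy}), (\ref{eq:cut}) and (\ref{eq:rayleigh}), and dilate $w$ so that $\|\nabla w\|\to0$.
The result is
\begin{equation}
T\epsilon\ge b\sqrt{(1-\beta)\,\Lambda\left((1+3\eta)b\right)}-o(1).
\end{equation}
Letting $T\to\infty$ and then $\eta\to0$ proves the claim for $\alpha>0$.
For $\alpha=0$, we use Lemma~\ref{lem:small} in the first limit.
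\end{proof}

Theorems~\ref{thm:upper} and \ref{thm:lower} together are the precise form of (\ref{eq:main}).

\subsection{Time complexity}

The theorems concern queries.
Step 3 needs only a bounded number of rounds of parallel queries, but it keeps a register for every data point, so its gate count is at least linear in $N$.
It is therefore suited to the case where $T$ is comparable to $N$, or where a query is far more expensive than a gate, as when it simulates a path of asset prices.
We make no claim of optimal running time.

\section{\label{sec:ext}Extension to convex optimization}

\subsection{The method as one Newton step}

Let $a(p')$ now denote the minimizer of $\sum_cp'_cf(a,c)$ over $a\in\R^d$.
Then, $a(p_\D)$ minimizes the finite sum $\frac1N\sum_kf(a,c_k)$.

\begin{assumption}\label{ass:convex}
Each $f(\cdot,c)$ is convex and three times continuously differentiable.
The function $\sum_cp_cf(\cdot,c)$ has a minimizer $a(p)$, at which its Hessian $H$ and the matrix $V:=\sum_cp_c\nabla f\,\nabla f^T$ are positive-definite.
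\end{assumption}

\begin{theorem}\label{thm:convex}
Theorems~\ref{thm:upper} and \ref{thm:lower} hold with Assumption~\ref{ass:convex} in place of Assumption~\ref{ass:rank}, where
\begin{equation}
\varphi_c=-H^{-1}\nabla f(a(p),c),\qquad\Sigma=H^{-1}VH^{-1}.
\end{equation}
\end{theorem}

\begin{proof}
By the implicit function theorem, $\sum_cp'_c\nabla f(a,c)=0$ has a solution that is twice continuously differentiable in $p'$ near $p$.
It is the unique minimizer, by convexity and the positivity of the Hessian.
Differentiating the equation gives (\ref{eq:expand}) with the stated $\varphi_c$, which have mean zero and are locally Lipschitz in $p$.
These facts and $\Sigma\succ0$ are all that Sec.~\ref{sec:LR} used about $a$.
\end{proof}

The same reasoning covers any twice continuously differentiable function of $p_\D$ with $\Sigma\succ0$.
In the convex case, $S/N$ in (\ref{eq:onestep}) is minus the inverse of an approximate Hessian times the gradient at $a(\tilde p)$.
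So an optimal algorithm spends $o(T)$ queries on the starting point and the Hessian, and all the others on one Newton step.

\subsection{The threshold for exact solution}

Call a correlation matrix $\Gamma$ {\it resolving} if $\Gamma_{cc'}=0$ whenever $\varphi_c\ne\varphi_{c'}$.
These are the Gram matrices of states from which $\varphi_c$ can be read.
We define
\begin{equation}
\alpha_*:=\min\left\{\cost{\Gamma-J}:\Gamma\text{ is resolving}\right\}>0.
\end{equation}
Choose a unit vector $e\in\R^d$ that is orthogonal to none of the nonzero differences $\varphi_c-\varphi_{c'}$.
Let $\mu_1,\dots,\mu_n$ be the distinct positive values of $|e\cdot(\varphi_c-\varphi_{c'})|$.

\begin{theorem}\label{thm:jump}
In the setting of Theorem~\ref{thm:upper} or \ref{thm:convex},
\begin{equation}
\begin{aligned}
\Lambda(\alpha)&\ge\Big(\sum_{j=1}^n\mu_j^{-1}\Big)^{-2}&&\text{if }0<\alpha\le\alpha_*,\\
\Lambda(\alpha)&=0&&\text{if }\alpha>\alpha_*.
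\end{aligned}
\end{equation}
\end{theorem}

\begin{proof}
A resolving matrix satisfies $\Gamma^u=\Gamma$ for all $u$.
For $\alpha>\alpha_*$, the optimal one thus has $K(\Gamma,\alpha)=\R^d$, and $\Lambda(\alpha)=0$.

Let $\alpha\le\alpha_*$, and let $\Gamma$ be any correlation matrix.
Setting to zero the entries with $\varphi_c\ne\varphi_{c'}$ leaves a block-diagonal matrix $\bar\Gamma$, which is a resolving correlation matrix.
Take a real linear functional $\ell$ with $\ell\le\cost{\cdot}$ and $\ell(\bar\Gamma-J)=\cost{\bar\Gamma-J}\ge\alpha_*$.
For $u\in K(\Gamma,\alpha)$,
\begin{equation}
Q(u):=\ell(\Gamma^u-\bar\Gamma)<\alpha-\alpha_*\le0.
\end{equation}
For every $u\in\R^d$, the function $t\mapsto Q(u+te)$ is a linear combination of $\cos\mu_jt$ and $\sin\mu_jt$, with no constant term.
A shift of $t$ by $\pi/\mu_j$ changes the sign of the $j$-th pair.
Hence
\begin{equation}
\sum_{M\subseteq\{1,\dots,n\}}Q\Big(u+e\sum_{j\in M}\frac{\pi}{\mu_j}\Big)=0 .
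\end{equation}
So $K(\Gamma,\alpha)$ contains no closed segment of length $l:=\sum_j\pi/\mu_j$ parallel to $e$.
Applying the one-dimensional bound on each line parallel to $e$ gives $\lambda(K(\Gamma,\alpha))\ge\pi^2/l^2$.
\end{proof}

If the $\varphi_c$ are distinct, the only resolving matrix is $I$.
For $\alpha>\alpha_*$ and small $\delta$, Lemma~\ref{lem:amort} with $\gamma_c=\ket c$ then recovers the whole data set, with exponentially small failure probability.
For $\alpha<\alpha_*$, no algorithm finds even the $d$ numbers $a(p_\D)$ with error $o(1/N)$.

\subsection{Closed forms}

Counting is the regression problem with $d=1$, $x=1$ and $y\in\{0,1\}$.
The oracle $P_y$ is then the standard bit oracle.

\begin{theorem}\label{thm:closed}
(a) For counting with the bit oracle, let $\sigma:=\sqrt{p_0p_1}$.
Then $\alpha_*=\sigma$, $\lambda(K_0)=(\pi\sigma/2)^2$, and
\begin{equation}
\Lambda(\alpha)=\left(\frac{\pi}{2\arcsin(\alpha/\sigma)}\right)^2\qquad(0<\alpha<\sigma).
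\end{equation}
(b) For any of our problems with the unrestricted oracle,
\begin{equation}
\cost\Delta=\tfrac12\Tr\left|P^{1/2}\Delta P^{1/2}\right|,\quad P:=\operatorname{diag}(p), \label{eq:tracenorm}
\end{equation}
and $K_0=\{u:u^T\Sigma u<1\}$.
If the $\varphi_c$ are distinct, $\alpha_*$ is the positive solution of
\begin{equation}
\sum_{c\in\C}\frac{p_c}{\alpha_*+p_c}=1. \label{eq:secular}
\end{equation}
\end{theorem}

\begin{proof}
(a) Lemma~\ref{lem:norm} gives $\cost\Delta\ge\sigma|\Delta_{01}|$.
For $v_c=t_c\ket-$, the oracle acts as $(-1)^c$ and gives $\Delta_{01}=-2\bar t_0t_1$.
Choosing $p_0|t_0|^2=p_1|t_1|^2$ shows that $\cost\Delta=\sigma|\Delta_{01}|$.
Since $\varphi_1-\varphi_0=1$, we get $\alpha_*=\sigma$, $K_0=(-1/\sigma,1/\sigma)$ and
\begin{equation}
K(\Gamma,\alpha)=\left\{u:|\Gamma_{01}e^{iu}-1|<\alpha/\sigma\right\}.
\end{equation}
The open disc of radius $\alpha/\sigma<1$ around $1$ lies in the sector of half-angle $\arcsin(\alpha/\sigma)$.
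So each component of $K(\Gamma,\alpha)$ has length at most $2\arcsin(\alpha/\sigma)$.
The choice $\Gamma_{01}=\sqrt{1-\alpha^2/\sigma^2}$ attains this length.

(b) Any two positive-semidefinite matrices with equal diagonals are $\Gr(Ov)$ and $\Gr(v)$ for some $v$ and some unitaries $O_c$.
Hence $\cost\Delta$ is the least trace of $X_-$ over all decompositions $P^{1/2}\Delta P^{1/2}=X_+-X_-$ with $X_\pm\succeq0$.
The left side has trace zero, which gives (\ref{eq:tracenorm}).

Let $s_c:=\sqrt{p_c}$ and $g_c:=\sqrt{p_c}\,u\cdot\varphi_c$.
These vectors are orthogonal, and $P^{1/2}A(u)P^{1/2}=i(sg^T-gs^T)$ has nonzero eigenvalues $\pm\|g\|=\pm\sqrt{u^T\Sigma u}$.
This identifies $K_0$.
Finally, $ss^T-P$ has trace zero and is a rank-one perturbation of a negative-definite matrix, so it has exactly one positive eigenvalue.
This eigenvalue equals $\cost{I-J}$, and its characteristic equation is (\ref{eq:secular}).
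\end{proof}

Part (a) is (\ref{eq:introcount}), and it shows that the bound of Theorem~\ref{thm:jump} can be sharp.
In part (b) with $T\ll N$ and $\Sigma=\sigma^2I$, the optimal error is $j_{d/2-1,1}\,\sigma/T$ to leading order, where $j_{\nu,1}$ is the first positive zero of the Bessel function $J_\nu$.
For $d=1$, this is $\pi\sigma/(2T)$, whatever the shape of the distribution.
The unrestricted oracle contains all the others, so the errors in part (b) are lower bounds for every oracle of the form (\ref{eq:query}).

\subsection{Comparison with classical Monte Carlo}

For a mean, sampling $T$ data points without replacement has mean squared error $(1-T/N)\Tr\Sigma/T$ to leading order.
Its error is thus of order $N^{-1/2}$ for every $\alpha\in(0,1)$, and the coefficient goes continuously to zero at $\alpha=1$.
The optimal quantum error is $O(1/N)$ for every $\alpha>0$, and its coefficient jumps to zero at $\alpha_*$.
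For counting, $\alpha_*\le1/2$.

\subsection{Related previous works}

Leading constants of amplitude estimation algorithms are an active subject; see, for example, \cite{RallFuller,Erle,Labib}.
Optimal constants are known in phase estimation, where the best probe is a Dirichlet ground state~\cite{Buzek,Imai,GDWB}.
G\'orecki and Demkowicz-Dobrza\'nski~\cite{GD} treat several multiparameter unitary models in the local minimax setting.
Our use of a ground state as the probe comes from this literature.
Those models are smooth families of unitaries with a fixed number of parameters.
A data oracle depends instead on $N$ discrete unknowns, and data sets with the same solution can give perfectly distinguishable oracles.
The optimization over the states $\gamma_c$, the dependence on $\alpha$ and the threshold arise from this difference.

At the other end of the range, van Dam~\cite{vanDam} showed that $N/2+O(\sqrt N)$ queries recover $N$ bits, and parity requires $N/2$ queries~\cite{Beals,Farhi}.
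This is the known case $p_1=1/2$ of the threshold in Theorem~\ref{thm:closed}(a).
For recent work on computing the Hamming weight and symmetric Boolean functions near this threshold, see \cite{Deng}.

Several ingredients of the proofs are borrowed.
The description of query algorithms by Gram matrices is due to \cite{BSS}.
The cost (\ref{eq:cost}) and the motion along a line of Gram matrices in Lemma~\ref{lem:amort} follow \cite{BY}.
Truncating the number of active queries is used in \cite{vanDam,Cleve}.
Reading a vector from a linear phase is Jordan's method~\cite{Jordan}, applied to means in \cite{CHJ}, and a single Newton step after a rough estimate is Le Cam's one-step construction~\cite{vdV}.
Lemma~\ref{lem:speed} uses a superposition of inputs~\cite{Ambainis}, an exponential progress measure in the spirit of the multiplicative adversary method~\cite{Spalek}, and a standard tomographic estimator~\cite{Guta}.

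\section{\label{sec:summary}Summary}

We have determined the asymptotically optimal error of quantum algorithms for linear regression and smooth convex optimization, as a function of the number of queries $T$ and the size $N$ of the data set.
Both the algorithm and the lower bound reduce the problem to one about a single data point: which phases $e^{iu\cdot\varphi_c}$ can be produced at average cost $T/N$, while leaving behind a state independent of $u$?
The optimal mean squared error is the smallest Dirichlet eigenvalue of such a set of $u$, divided by $N^2$.
This gives the sharp constant in the $1/T$ law and its finite population correction.
It also locates the crossover to exact solution, which is a jump at $T=\alpha_*N$.

Our results are asymptotic for fixed $d$ and fixed finite $\C$, and they do not say how large $T$ must be for the limit to be accurate.
Convergence rates uniform in $d$ and $\C$, circuits with few gates when $T\ll N$, and the shape of the transition at $\alpha_*$ remain open.

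\appendix

\section{Proofs of the lemmas}

\subsection{\label{app:norm}Proof of Lemma \ref{lem:norm}}

\begin{proof}
Scaling $v$ gives positive homogeneity.
Replacing $(O,v)$ by $(O^\dagger,Ov)$ gives $\cost{-\Delta}=\cost\Delta$, and direct sums give the triangle inequality.
For a feasible pair in (\ref{eq:cost}) and $c\ne c'$,
\begin{equation}
|\Delta_{cc'}|\le2\|v_c\|\|v_{c'}\|\le\frac{p_c\|v_c\|^2+p_{c'}\|v_{c'}\|^2}{\sqrt{p_cp_{c'}}},
\end{equation}
which is the stated lower bound.

It remains to show finiteness.
Any unit vectors $\gamma_c$ can be prepared with $2r$ queries: read $c$, append $\gamma_c$, and undo the reading.
The Gram matrix of the states starts at $J$.
It is unchanged by the other gates, and each query changes it by a matrix of cost at most $1$.
So $\cost{\Gamma-J}\le2r$ for every correlation matrix $\Gamma$.
For any $\Delta$ and small $t>0$, both $I$ and $I+t\Delta$ are correlation matrices, and hence $\cost\Delta\le4r/t$.
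\end{proof}

\subsection{\label{app:amort}Proof of Lemma \ref{lem:amort}}

\begin{proof}
If $B\ge2rN$, we prepare each $\gamma_{c_k}$ exactly, as in the previous proof.
So let $B<2rN$, and put $\Gamma:=\Gr(\gamma)$.
Choose $O$ and $v$ with
\begin{equation}
\Gr(Ov)-\Gr(v)=\Gamma-J,\qquad\sum_cp_c\|v_c\|^2\le\frac BN,
\end{equation}
and set
\begin{equation}
s:=\frac{\zeta B}{16rN}<1,\qquad L:=\left\lceil\frac{16r}{\zeta p_{\min}}\right\rceil.
\end{equation}
Since $\Tr\Gr(v)\le B/(Np_{\min})$, we have
\begin{equation}
\Gr(v)/L\preceq sI. \label{eq:room}
\end{equation}

{\it One data point.}
We prepare $\gamma_c$ exactly in $L+2r$ rounds.
In each round, a query is applied only if a flag qubit is $1$, and between the queries we apply unitaries independent of $c$.
Registers are padded to a common dimension.

In the first $r$ rounds, the flag is $\sqrt{1-s}\ket0+\sqrt s\ket1$, and we read $c$ if it is $1$.
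The Gram matrix of the resulting states is $\Gamma_0$, where
\begin{equation}
\Gamma_j:=(1-s)\left[\Big(1-\frac jL\Big)J+\frac jL\Gamma\right]+sI.
\end{equation}
Suppose that the Gram matrix is $\Gamma_j$ with $j<L$.
By (\ref{eq:room}), $\Gamma_j-\frac{1-s}{L}\Gr(v)$ is positive-semidefinite, so it is the Gram matrix of some vectors $v'_c$.
A unitary therefore brings the states to
\begin{equation}
\ket0v'_c+\sqrt{\frac{1-s}{L}}\,\ket1v_c .
\end{equation}
A flagged query with the family $O$ changes the Gram matrix to $\Gamma_{j+1}$.
After $L$ such rounds, it is $(1-s)\Gamma+sI$, and a unitary brings the states to
\begin{equation}
\left(\sqrt{1-s}\ket0\ket0+\sqrt s\ket1\ket c\right)\otimes\gamma_c .
\end{equation}
The last $r$ rounds undo the reading.
Rotating the flag back leaves exactly $\ket0\ket0\gamma_c$.

{\it All data points.}
We run this procedure for $k=1,\dots,N$ in parallel.
The state is always a product over $k$.
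In each round, the number of raised flags is thus distributed as a sum of independent Bernoulli variables.
In the $2r$ outer rounds, its mean is $sN$.
In the $L$ inner rounds, since $p_{\D,c}\le(1+\zeta/8)p_c$, its mean is at most
\begin{equation}
\frac NL\sum_cp_{\D,c}\|v_c\|^2\le\Big(1+\frac\zeta8\Big)\frac BL .
\end{equation}

We allot $n=\lceil2sN\rceil$ queries to each outer round and $n=\lceil(1+\zeta/2)B/L\rceil$ to each inner round.
For $j=1,\dots,n$, we compute the position $k$ of the $j$-th raised flag, swap the register of that data point into the target of the oracle, query, swap it back, and uncompute $k$.
If there is no such flag, the query is switched off.
The uncomputation is possible because queries do not change the flags.

This unitary agrees with the ideal round on the subspace with at most $n$ raised flags.
By the Chernoff bound, the ideal state has weight $e^{-\Omega(B)}$ outside that subspace, with a constant depending only on $\zeta$, $r$ and $p_{\min}$.
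Summing the errors of the $L+2r$ rounds gives a distance at most $e^{-\kappa B}$ for large $B$.
The number of queries is at most
\begin{equation}
4rsN+\Big(1+\frac\zeta2\Big)B+2r+L=\Big(1+\frac{3\zeta}4\Big)B+2r+L,
\end{equation}
which is at most $(1+\zeta)B$ for large $B$.
\end{proof}

\subsection{\label{app:speed}Proof of Lemma \ref{lem:speed}}

\begin{proof}
Put $\omega:=bT^{-1/10}$.
Then, $\omega=o(b)$, $b\ge T^{-1/2}$ and
\begin{equation}
N\omega b=T^{19/10}/N\ge T^{2/5}. \label{eq:scales}
\end{equation}

{\it The initial state.}
Fix a smooth probability density $\nu$ supported in the unit ball of $\R^\C$, and let $g(x):=\int\nu(\phi)e^{i\phi\cdot x}d\phi$.
This function decays faster than every power, and $g(0)=1$.
We define
\begin{equation}
\Phi_\D:=\frac1Z\,g\left(N\omega(p_\D-p)\right)\prod_{k=1}^N\sqrt{p_{c_k}},
\end{equation}
where $Z>0$ normalizes the vector.
Some empirical distribution lies within $O(1/N)$ of $p$.
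Its multinomial probability is $\Theta(N^{-(q-1)/2})$ by Stirling's formula, and the factor $g$ tends to $1$ there.
Hence $1/Z\le T^{O(1)}$.
If $\|p_\D-p\|>T^{-4/5}$, the argument of $g$ has norm greater than $T^{1/10}$.
The decay of $g$ now gives (i).

Writing $\ket{\pi_\phi}:=\sum_c\sqrt{p_c}\,e^{i\omega\phi_c}\ket c$, we also have
\begin{equation}
\ket\Phi=\frac1Z\int\nu(\phi)\,e^{-iN\omega\phi\cdot p}\ket{\pi_\phi}^{\otimes N}d\phi. \label{eq:mixture}
\end{equation}

{\it The effect of a query.}
For Hermitian $q\times q$ matrices, define
\begin{equation}
\langle G,X\rangle:=\sum_{c,c'}\sqrt{p_cp_{c'}}\,G_{cc'}X_{cc'},
\end{equation}
which is a nondegenerate real bilinear form, and let
\begin{equation}
h(G):=\max\left\{\langle G,\Delta\rangle:\cost\Delta\le1\right\}.
\end{equation}
Here, $\Delta$ has zero diagonal, while $G$ is arbitrary.
From now on, $\|G\|\le1$, and all estimates are uniform in $G$.

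For $O\in\cO$, let $\mathbf{O}:=\sum_c\ket c\!\bra c\otimes O_c$.
Every vector on which it acts has the form $\ket v=\sum_c\sqrt{p_c}\ket cv_c$, and
\begin{align}
\bra v(\mathbf{O}^\dagger G\mathbf{O}-G)\ket v&=\langle G,\Gr(Ov)-\Gr(v)\rangle\nonumber\\
&\le h(G)\braket{v|v}.
\end{align}
For $\omega\le1/2$, the operator $I+\omega(\mathbf{O}^\dagger G\mathbf{O}-G)$ is positive-semidefinite, and it differs from $\mathbf{O}^\dagger e^{\omega G}\mathbf{O}e^{-\omega G}$ by $O(\omega^2)$.
Therefore,
\begin{equation}
\left\|e^{\omega G}\mathbf{O}e^{-\omega G}\right\|\le e^{\omega h(G)+O(\omega^2)}. \label{eq:onequery}
\end{equation}

Let $G_{\rm tot}$ be the sum of $G$ over the $N$ sites of the data register.
On the joint space, a query is block-diagonal in $k$, and its $k$-th block is $\mathbf{O}$ acting on site $k$.
So a query multiplies $\|e^{\omega G_{\rm tot}}\cdot\|$ by at most the right side of (\ref{eq:onequery}).
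The other gates commute with $G_{\rm tot}$.
For the initial state, we use (\ref{eq:mixture}) and $\|e^{\omega G}\ket{\pi_\phi}\|=e^{\omega\langle G,J\rangle+O(\omega^2)}$.
Since $T=bN=O(N)$, we obtain
\begin{equation}
\left\|e^{\omega G_{\rm tot}}\ket\Psi\right\|\le\frac1Z\,e^{N\omega\left[\langle G,J\rangle+bh(G)+O(\omega)\right]}. \label{eq:moment}
\end{equation}

{\it The measurement.}
For a unit vector $z\in\mathbb{C}^\C$, define
\begin{equation}
Y(z)_{cc'}:=\frac{(q+1)\bar z_cz_{c'}-\delta_{cc'}}{\sqrt{p_cp_{c'}}},
\end{equation}
and let $\bar Y:=\frac1N\sum_kY(z_k)$.
These matrices are bounded, and $\langle G,Y(z)\rangle=(q+1)\bra zG\ket z-\Tr G$.
The standard identity
\begin{equation}
\int\ket z\!\bra z\,\bra zG\ket z\,dz=\frac{G+(\Tr G)I}{q(q+1)}
\end{equation}
then shows that
\begin{align}
q\int\ket z\!\bra z\,e^{2\omega\langle G,Y(z)\rangle}dz&=I+2\omega G+O(\omega^2)\nonumber\\
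&\preceq e^{O(\omega^2)}e^{2\omega G}.
\end{align}
Taking the $N$-th tensor power,
\begin{equation}
\mathbb{E}_\varrho\,e^{2N\omega\langle G,\bar Y\rangle}\le e^{O(N\omega^2)}\left\|e^{\omega G_{\rm tot}}\ket\Psi\right\|^2 .
\end{equation}
The last norm is bounded by (\ref{eq:moment}), and also by $1$ if $G\preceq0$.

Fix $\tau>0$.
By Markov's inequality and (\ref{eq:scales}), each of
\begin{align}
\langle G,\bar Y-J\rangle&\le bh(G)+\tau b, \label{eq:ev1}\\
\langle G,\bar Y\rangle&\le\tau b\qquad(\text{for }G\preceq0) \label{eq:ev2}
\end{align}
fails with probability at most $T^{O(1)}e^{-\tau T^{2/5}}$ for large $T$.
Both sides are Lipschitz in $G$ with constant $O(1)$, and a net of mesh $\tau b$ for either set of matrices $G$ has $T^{O(1)}$ points.
By a union bound, with probability $1-o(1)$, both inequalities hold for all $G$, with $O(\tau b)$ in place of $\tau b$.

Now $h$ is the support function of the compact convex set $\{\cost\Delta\le1\}$.
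In this event, the separation theorem applied to (\ref{eq:ev1}), and (\ref{eq:ev2}) for $G$ of rank one, give
\begin{equation}
\bar Y=J+b\Delta+O(\tau b),\qquad\bar Y\succeq-O(\tau b)I \label{eq:near}
\end{equation}
for some $\Delta$ with zero diagonal and $\cost\Delta\le1$.

Finally, let $Y^\circ$ be $\bar Y$ with its diagonal replaced by ones, and define
\begin{equation}
\Gamma(\bz):=(1-C\tau b)Y^\circ+C\tau bI .
\end{equation}
Property (ii) follows from the definition of $Y$.
In the event (\ref{eq:near}), $Y^\circ=\bar Y+O(\tau b)$.
So $\Gamma(\bz)\succeq0$ for a large enough constant $C$ and all small $\tau$, and $\cost{\Gamma(\bz)-J}\le(1+O(\tau))b$ by Lemma~\ref{lem:norm}.
Choosing $\tau$ small in terms of $\eta$ gives (iii).
\end{proof}

\subsection{\label{app:small}Proof of Lemma \ref{lem:small}}

\begin{proof}
Since $J^u-J=A(u)+O(\|u\|^2)$, the set $K(J,\alpha)$ contains $(\alpha-C\alpha^2)K_0$ for some constant $C$.
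This gives $\limsup\alpha^2\Lambda(\alpha)\le\lambda(K_0)$.

Conversely, let $\Omega$ be a connected component of some $K(\Gamma,\alpha)$.
Replacing $\Gamma$ by $\Gamma^{u_0}$ translates this set, so we may assume $0\in\Omega$.
Then $\Gamma=J+\Delta$ with $\cost\Delta<\alpha$, and
\begin{equation}
\Gamma^u-J=\Delta+A(u)+O\left(\|u\|^2+\alpha\|u\|\right).
\end{equation}
If $\cost{A(u)}=3\alpha$, this matrix has cost at least $2\alpha-O(\alpha^2)$, which exceeds $\alpha$ for small $\alpha$.
By connectedness, $\Omega\subseteq3\alpha K_0$.
Consequently, for a constant $C'$ independent of $\Gamma$,
\begin{equation}
\Omega\subseteq\Omega':=\left\{u:\cost{\Delta+A(u)}<\alpha+C'\alpha^2\right\}.
\end{equation}
The set $\Omega'$ is bounded, open and convex.
By the triangle inequality,
\begin{equation}
\tfrac12\Omega'+\tfrac12(-\Omega')\subseteq(\alpha+C'\alpha^2)K_0 .
\end{equation}
Applying (\ref{eq:BL}) to $\Omega'$ and $-\Omega'$, we obtain
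\begin{equation}
\lambda(\Omega)\ge\lambda(\Omega')\ge\frac{\lambda(K_0)}{(\alpha+C'\alpha^2)^2}.
\end{equation}
Taking the infimum over $\Omega$ and $\Gamma$ completes the proof.
\end{proof}

\end{document}
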